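# Damped exponentials in noise and the limit of the condensed density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $n\times n$ Hankel pencil built from $2n$ samples of a sum of damped complex exponentials in complex Gaussian white noise of variance $\sigma^2$. The condensed density and the full law of its generalized eigenvalues in the unit disc are determined as $n\to\infty$. The signal acts only through its amplitudes divided by $\sigma\sqrt n$, and its contribution is given in closed form by a Capon spectrum. This yields the exact transition from invisible to resolved components. In particular, at every fixed signal-to-noise ratio all damped components disappear from the condensed density.

## Introduction

In the complex exponentials approximation problem one observes
$$d_l=\sum_{j=1}^k c_j\xi_j^l+\sigma\epsilon_l,\qquad l=0,\dots,2n-1,$$
where the $\epsilon_l$ are independent standard complex Gaussian variables, and one looks for the nodes $\xi_j$. Put $\mathbf U_0=[d_{i+j}]$ and $\mathbf U_1=[d_{i+j+1}]$, $0\le i,j<n$. The condensed density $h_n$ is the expected normalized counting measure of the zeros of $\det(z\mathbf U_0-\mathbf U_1)$.

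Barone [1, 2, 3] estimates the nodes by the peaks of $h_n$. In [3] the density is pictured as diffusing from atoms at the nodes to a circularly symmetric law as the noise grows. The basic questions for this method are when a node produces a peak, and what the mass and shape of the peak are.

The available results are an integral formula and the limit $\sigma\to0$ [1], an approximation with a tuning parameter [2], and a Laplace approximation for small $\sigma$ [3]. For pure noise, the accumulation of eigenvalues at the unit circle is discussed in [4, 5], and clustering theorems far from the diagonal of the Padé table are proved in [8]. Perturbative error bounds for Prony's method and the pencil method appear in [10, 16]. We know of no limit theorem for $h_n$, as $n\to\infty$, that describes the effect of a signal.

This paper answers the questions for damped nodes, $|\xi_j|<1$. There is a constant $\kappa\in(0,\infty)$ with the following property. Suppose $c_j/(\sigma\sqrt{\kappa n})\to a_j$, and define
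$$H=\Big[\sum_j a_j\xi_j^{l+m}\Big]_{l,m\ge0},\qquad v(z)=(1,z,z^2,\dots)^T,\qquad \mathcal C(z)=v(z)^T(I+H^*H)^{-1}\overline{v(z)} .$$
The function $\mathcal C$ has the form of Capon's spectrum [7]. Then, in the unit disc $\mathbb D$,
$$n\,h_n(z)\longrightarrow \frac1{2\pi(1-|z|^2)^2}+\frac1{4\pi}\Delta\log\big[(1-|z|^2)\,\mathcal C(z)\big].\tag{0.1}$$

The proof attaches a random meromorphic function to the noise. Its limit is a quotient of Blaschke products over the Bergman point process, the zero process studied by Peres and Virág [12]. We show that the same function arises from Pickrell's construction of invariant measures for loops in $SU(2)$ [13, 14]. It therefore has a symmetry that the Gaussian data lack, and this symmetry gives (0.1).

Section 1 introduces the Padé pair of the noise. Section 2 compares white and colored noise. Section 3 describes the zeros, and Section 4 constructs $\kappa$. Section 5 identifies the limit and its symmetry. Section 6 contains the main theorem and two examples. Most proofs are in the Appendix.

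## 1. The Padé pair of the noise

We take $\sigma=1$. Let $\mathcal P_n$ be the polynomials of degree at most $n$, $\mathbb D_s=\{|z|<s\}$, and $V$ the Vandermonde determinant. Put
$$b_\alpha(x)=\frac{x-\alpha}{1-\bar\alpha x},\qquad d\rho=\frac{d^2z}{\pi(1-|z|^2)^2}.$$
The letters $C,c$ denote positive constants, and $n$ is large.

Extend $\epsilon_l$ to $l\in\mathbb Z$, and put $\epsilon(\varphi)=\sum_l\hat\varphi(l)\epsilon_l$ for functions $\varphi(x)$ on the unit circle. For $\omega$ continuous and zero-free on the circle, let $D_n(\omega)=\det[\epsilon(\omega x^{i+j})]_{0\le i,j<n}$. The *Padé pair* of order $n$ is
$$q^\omega(z)=D_n((z-x)\omega),\qquad p^\omega(z)=\frac1{\sqrt n}\,\epsilon\Big(\frac{\omega q^\omega}{x-z}\Big)=\pm\frac1{\sqrt n}D_{n+1}\Big(\frac\omega{x-z}\Big),\quad z\in\mathbb D.\tag{1.1}$$
Thus $\epsilon(\omega q^\omega u)=0$ for $u\in\mathcal P_{n-1}$. The law of the pair depends only on $|\omega|$. We omit $\omega$ when $\omega=1$.

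Pairs are considered up to a common constant factor, and we always write
$$P=pq,\qquad R=p/q .$$
A zero of $P$ has sign $\varsigma=+1$ if it belongs to $p$, and $-1$ if it belongs to $q$. A signed tuple $\alpha=(\alpha^+,\alpha^-)$ has *type* $(M_+,M_-)$, the numbers of points of each sign. We put
$$\Pi_\alpha=\prod(x-\alpha_i),\qquad\omega_\alpha=\prod(1-\bar\alpha_ix),\qquad B_\alpha=\prod b_{\alpha_i}^{\varsigma_i},$$
with all signs $+$ for an unsigned tuple.

A *Wronskian space of rank $M$* is an $(M+1)$-dimensional space of pairs of holomorphic functions on $\mathbb D$ in which any two elements satisfy $p\dot q-\dot pq\in\mathcal P_{M-1}$.

**Lemma 1.1.** (i) *Almost surely $P^\omega$ has simple zeros.*

(ii) *Let $\alpha$ consist of $M$ distinct points and have type $(M_+,M_-)$. Let $\mathcal E$ be the space of pairs with*
$$q\in\mathcal P_{n+M_-},\qquad \epsilon(\omega qu)=0\ \ (u\in\mathcal P_{n-M_+-1}),\qquad p(z)=n^{-1/2}\epsilon(\omega q/(x-z)).$$
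*Almost surely $\mathcal E$ is a Wronskian space of rank $M$. Its only element vanishing at $\alpha$, with the prescribed signs, is $(\Pi_{\alpha^+}p^{\tilde\omega},\Pi_{\alpha^-}q^{\tilde\omega})$, where $\tilde\omega=\omega\Pi_{\alpha^-}/\Pi_{\alpha^+}$.*

**Lemma 1.2.** *Normalize the coefficient vector of $q^\omega$ to length one, and let $|\log|\omega||\le T_0$. Let $0\le s\le1-1/n$ and $0<t<1$. With probability at least $1-(ne^{T_0})^Ct^{1/4}$, both $|p^\omega|$ and $|q^\omega|$ lie in $[t,1/t]$ on $|z|=s$. The same holds for the leading coefficient of $q^\omega$.*

In particular, $\log|p^\omega(z)|$ and $\log|q^\omega(z)|$ are $O(T_0+\log n)$ in every $L^j$.

**Lemma 1.3.** *Let $\mathcal E$ be a Wronskian space of rank $M$. Locally on its projective space, choose $M$ simple zeros $\beta_i$ of $P$, and $M$ fixed distinct points $\xi_i$ where $P\ne0$. Then*
$$\frac{\prod P'(\beta_i)}{V(\beta)}\bigwedge d\beta_i=\pm\frac{\prod P(\xi_i)}{V(\xi)}\bigwedge d\log R(\xi_i).$$
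*Hence the left side is, up to sign, independent of the chosen zeros.*

*Proof.* For a tangent vector put $W=p\dot q-\dot pq$. Then $P'(\beta)\,d\beta=\pm W(\beta)$ and $P(\xi)\,d\log R(\xi)=-W(\xi)$. On $M$ tangent vectors both sides equal, up to sign, the determinant of the coefficients of $W_1,\dots,W_M$. ∎

## 2. The change of color of the noise

Fix a small absolute constant $\delta>0$ and put
$$\tau=n^{-\delta},\qquad T=\tau^{-3},\qquad\Omega=\mathbb D_{1-\tau},\qquad\varepsilon=n^{-1/3}.$$
The *signature* of a pair is $X=(\beta,F,G)$. Here $\beta$ is the signed set of zeros in $\Omega$, and
$$P=\mathrm{const}\cdot\Pi_\beta F,\qquad F(0)=1,\qquad R=B_\beta G .$$
It determines the pair. Signatures of different types are at infinite distance. Otherwise their distance is the largest of $\sup_\Omega|\log(F/F')|$, $\sup_\Omega|\log(G/G')|$, and $e^T$ times the matching distance of the signed zeros. We write $A^\varepsilon$ for the $\varepsilon$-neighborhood of $A$.

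**Theorem 2.1.** *Let $\omega=e^\phi$, where $\phi$ is holomorphic on $\mathbb D_{1+1/T}$, $\phi(0)=0$ and $|\phi|\le T$. Let $X$ and $X^\omega$ be the signatures of $(p,q)$ and $(\omega^{-1/2}p^\omega,\omega^{1/2}q^\omega)$. For every Borel set $A$,*
$$\mathbb P(X^\omega\in A)\le(1+\varepsilon)\,\mathbb P(X\in A^\varepsilon)+e^{-T^3}.$$
*The same holds with $X$ and $X^\omega$ exchanged, and for the orders $n\pm1$.*

The theorem applies to $\omega_{\alpha^-}/\omega_{\alpha^+}$ for any $\tau^{-2}$ points of $\Omega$. By integration over level sets it extends to nonnegative functions of the signature.

By Strassen's theorem [17], it gives a coupling at distance $O(\varepsilon)$ outside probability $O(\varepsilon)$. By Lemma 1.2, the zeros of $P$ avoid an $n^{-C}$-neighborhood of a given point with probability $1-1/n$. Such couplings therefore also match logarithms of values, and Green potentials of zeros, at given points. Exceptional events are controlled by the moment bounds of Lemma 1.2. We use this below without further comment.

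## 3. The distribution of the zeros

Let $\mu_F$ be the probability density on $\Omega^M$ proportional to $|V(\beta)|^2\prod|F(\beta_i)|^2$. Obtain $\hat X=(\hat\beta,F,G)$ from $X$ by keeping $F$, $G$ and the type, and redrawing the zeros with density $\mu_F$.

**Theorem 3.1.** *One can couple $X$ and $\hat X$ at distance $O(\varepsilon)$ outside probability $O(n^{-1/4})$. Moreover*
$$\mathbb E\Big(\frac{M_+-M_-}{M+2}\Big)^2\le2\,\mathbb E\frac1{M+2}+O(n^{-1/4}).$$

**Lemma 3.2.** *Put $\ell_n=\mathbb E\log|R(0)|$. Uniformly on $\Omega$,*
$$\mathbb E\log\Big|\frac{P(z)}{P(0)}\Big|=-\tfrac12\log(1-|z|^2)+O(n^{-1/10}),\qquad\mathbb E\log|R(z)|=\ell_n+O(n^{-1/10}).$$

This is essentially the largest mean number of zeros that densities $\mu_F$ can produce, which forces the following estimates.

**Lemma 3.3.** *Let $\Omega'=\mathbb D_{1-\tau^{0.45}}$. For $\varphi\ge0$ supported in $\Omega'$,*
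$$\mathbb E\Big|\sum\varphi(\hat\beta_i)-\rho(\varphi)\Big|^2+\mathbb E\Big|\sum\varsigma_i\varphi(\hat\beta_i)\Big|^2\le C\rho(\varphi^2)+Cn^{-c}\rho(\varphi)^2.\tag{3.1}$$
*For $z,w\in\Omega'$ and every $j<\infty$,*
$$\Big\|\log^+\Big(\Big|\frac{P(w)}{P(z)}\Big|\frac{1-|w|}{|1-\bar zw|}\Big)\Big\|_{L^j}\le C_j.\tag{3.2}$$

## 4. The constant $\kappa$

The zeros determine $\log|R|$ only up to a harmonic function. We show that this function becomes a deterministic constant, because near the circle $|R|$ depends only on the nearby noise.

Put $\eta=\tau^{1/10}$. For an integer $1\le m\le1/\eta$, let
$$\mathcal L\varphi(y)=m^{-1/2}\sum_{x^m=y}\varphi(x)\,x/y .$$
This operator is isometric on functions supported in the arc $I=\{e^{iu/m}:|u|\le\eta\}$.

**Lemma 4.1.** *Couple two white noises so that $\epsilon(\varphi)=\tilde\epsilon(\mathcal L\varphi)$ for $\varphi$ supported in $I$. Let $R$ have order $mn$ for $\epsilon$, and let $\tilde R$ have order $n$ for $\tilde\epsilon$. For some $u$ with $|\Re u|\le\eta$ and $\Im u=\eta^3$,*
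$$\mathbb E\big|\log|R(e^{iu/m})|-\log|\tilde R(e^{iu})|\big|\le C(\log n)^{-1/2}.$$

Let $g_s\ge0$ be the Green function of $\mathbb D_s$, extended by zero, and put $S_s(z)=-\sum\varsigma_ig_s(z,\beta_i)$.

**Theorem 4.2.** *The limit*
$$\log\kappa=\lim 2\ell_n=\lim\mathbb E\log\frac{|D_{n+1}(1)|^2}{n\,|D_n(1)|^2}$$
*exists and is finite. The variables $\log|R(z)|$ are uniformly integrable, locally uniformly in $z$, and*
$$\lim_{s\to1}\limsup_{n\to\infty}\mathbb E\big|\log|R(z)|-\tfrac12\log\kappa-S_s(z)\big|=0 .$$

## 5. The limit pair and its symmetry

A random pair on $\mathbb D$ is called a *Bergman pair* if it has the following properties.

- **(a)** For each $s<1$, given the number of zeros of $P$ in $\mathbb D_s$ and its normalized zero-free factor $F$ there, the zeros have density $\mu_F$ on $\mathbb D_s^M$.
- **(b)** The mean counting measure of the zeros of $P$ is $\rho$.
- **(c)** Given $P$, the signs are independent and uniform.
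- **(d)** For each $z$, $\log|R(z)|=\sum\varsigma_i\log|b_{\beta_i}(z)|$, with convergence in $L^2$. The law is invariant under $p\mapsto e^{i\theta}p$.

**Lemma 5.1.** *The pairs $(\kappa^{-1/2}p,q)/q(0)$ are tight for locally uniform convergence, and every limit is a Bergman pair.*

*Proof.* Tightness follows from (3.2), Theorem 4.2 and subharmonicity. Property (a) holds for $\hat X$ by conditioning on the zeros outside $\mathbb D_s$, and passes to the limit by continuity of $\mu_F$. The proof of Lemma 3.3 shows that the mean density tends to $\rho$, and (3.1) bounds second moments. This gives (b). In $\hat X$ the signs are arranged uniformly at random, while $M\to\infty$ and $(M_+-M_-)/M\to0$ in probability. This gives (c). Theorem 4.2 and the symmetry $\epsilon\mapsto e^{i\theta}\epsilon$ give (d). ∎

**Lemma 5.2.** *Let $k\ge0$, and for distinct points $\xi_1,\dots,\xi_k,\beta_1,\dots,\beta_k\in\mathbb D$ put*
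$$Z=\Big|\det\Big[\frac1{\beta_i-\xi_j}\Big]\prod_i\frac{P(\beta_i)}{P(\xi_i)}\Big|^2 .$$
*For measurable $\Psi\ge0$, the number $\mathbb E[Z\Psi(R)]$ is the same for all Bergman pairs. In particular the law of $R$ is unique. The zeros of $P$ form the determinantal process with kernel $\pi^{-1}(1-z\bar w)^{-2}$.*

An *inner matrix* is a rational $2\times2$ matrix function that is holomorphic on $\overline{\mathbb D}$ and unitary on the circle.

**Theorem 5.3.** *There are a Bergman pair $f$ and random Wronskian spaces $\mathcal E_k$ of rank $k=0,1,\dots$ with the following property. Let $\Gamma$ be an inner matrix whose determinant has zeros $\alpha=(\alpha_1,\dots,\alpha_k)$. Almost surely exactly one $f_\Gamma\in\mathcal E_k$, up to a factor, makes $\Gamma^{-1}f_\Gamma$ holomorphic, and*
$$f_\Gamma\overset{d}{=}\omega_\alpha^{1/2}\,\Gamma f .$$

The case $k=0$ shows that the law of $R$ is invariant under all rotations of the Riemann sphere. Thus each $R(z)$ is uniform on the sphere.

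## 6. The limit of the condensed density

Let $\xi_1,\dots,\xi_k\in\mathbb D$ be distinct, let $a\in\mathbb C^k$, and put $\gamma_j=-a_jB_\xi'(\xi_j)$. By the Beurling–Lax theorem,
$$\{(p,q)\in H^2\oplus H^2:\ p(\xi_j)=\gamma_jq(\xi_j),\ j=1,\dots,k\}=\Gamma\,(H^2\oplus H^2)\tag{6.1}$$
for an inner matrix $\Gamma$ with $\det\Gamma=\mathrm{const}\cdot B_\xi$. Here $H^2$ is the Hardy space. With the normalization $\Gamma(1)=I$, the matrix depends continuously on $a$.

**Theorem 6.1.** *Suppose $c_j/(\sigma\sqrt{\kappa n})\to a_j$ for each $j$. The generalized eigenvalues of $(\mathbf U_1,\mathbf U_0)$ in $\mathbb D$ converge in law to the poles of*
$$\frac{\Gamma_{11}R+\Gamma_{12}}{\Gamma_{21}R+\Gamma_{22}},$$
*where $R$ is the ratio of a Bergman pair. Moreover (0.1) holds against every continuous function with compact support in $\mathbb D$.*

**Corollary 6.2.** *The second term of (0.1) is nonnegative, and its total mass is*
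$$\sum_{j=1}^k\frac{s_j^2}{1+s_j^2},$$
*where the $s_j$ are the singular values of $H$. It vanishes if $\max_j|c_j|^2/\sigma^2=o(n)$. If all $a_j\ne0$ and $a$ is replaced by $ta$ with $t\to\infty$, it tends to $\sum\delta_{\xi_j}$.*

*Proof.* Nonnegativity follows from (A.7) below. Put $A=H^*H(I+H^*H)^{-1}$. Then
$$(1-|z|^2)\mathcal C=1-(1-|z|^2)v^TA\bar v ,$$
which is smooth on $\overline{\mathbb D}$. Green's formula gives the mass $\operatorname{tr}A$. As $t\to\infty$, this function decreases to $|B_\xi|^2$. ∎

**One exponential.** Put $\lambda=|a|^2/(1-|\xi|^2)^2$. The signal adds the density
$$\frac{\lambda|b_\xi'(z)|^2}{\pi\,(1+\lambda|b_\xi(z)|^2)^2},$$
of mass $\lambda/(1+\lambda)$. The peak has fourth-power tails. It carries half an eigenvalue when $|c|^2/\sigma^2\sim\kappa n(1-|\xi|^2)^2$.

**Two close exponentials.** For nodes $\pm\theta$, with $0<\theta<1$ and equal amplitudes, $s_1=2|a|/(1-\theta^4)$ and $s_2=\theta^2s_1$. The second term of the mass reaches $1/2$ when $|c|^2/\sigma^2\sim\kappa n(1-\theta^4)^2/(4\theta^4)$.

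We do not have a closed form for $\kappa$. Nodes on the unit circle are not covered.

## Appendix

### Proof of Lemma 1.1

(i) The discriminant of $q^\omega$ is a nonzero polynomial in the moments. A common zero $\zeta$ of $p^\omega$ and $q^\omega$ would put $q^\omega/(x-\zeta)$ in the kernel of the matrix defining $D_n(\omega)$.

The moment $\epsilon(\omega/x)$ enters $R^\omega$ only as the additive constant $n^{-1/2}\epsilon(\omega/x)$. Given all other moments, it is Gaussian with variance at least $\min|\omega|^2$. Hence $0$ is almost surely not a critical value of $R^\omega$.

(ii) Write $q=\Pi_{\alpha^-}\tilde q$. By partial fractions, the conditions on $q$ say that $\epsilon(\tilde\omega\tilde qu)=0$ for $u\in\mathcal P_{n-1}$, and then $p=\Pi_{\alpha^+}p^{\tilde\omega}$. This gives uniqueness, and hence the dimension. Finally,
$$\sqrt n\,(p\dot q-\dot pq)(z)=\epsilon\Big(\omega\,\frac{q(x)\dot q(z)-\dot q(x)q(z)}{x-z}\Big)$$
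is a polynomial. Expansion at infinity shows that it is $O(z^{M-1})$. ∎

### Proof of Lemma 1.2

Let $y=(\epsilon(\omega x^l))_{0\le l<2n}$. Its covariance lies between $e^{-2T_0}$ and $e^{2T_0}$. The matrix $\mathbf H=[y_{i+j+1}-zy_{i+j}]$ maps $(q-q(z))/(x-z)$ to $-q(z)(y_0,\dots,y_{n-1})$. If $|q(z)|\le1/2$, its least singular value $s_*$ is therefore at most $4|q(z)|\|y\|$.

As $\mathbf H$ is symmetric, $\mathbf Hu=s_*\bar u$ for some unit vector $u$. View $u$ as a polynomial. The Hankel matrix of the moments of the unimodular function $\overline{u(x)}/u(x)$ maps $u$ to $\bar u$ (compare [15]). Hence $y$ is within $8n|q(z)|\|y\|$ of the cone $\det\mathbf H=0$.

A uniform unit vector of $\mathbb C^{2n}$ lies within $t$ of a given conic hypersurface of degree $n$ with probability at most $n^Ct^2$ [6]. Thus
$$\mathbb P(|q(z)|\le t)\le(ne^{T_0})^Ct^2 .$$
Reversing $y$ treats the leading coefficient. The conditional Gaussian term in the preceding proof then gives $\mathbb P(|p(z)|\le t)\le(ne^{T_0})^Ct^{3/2}$.

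By their Taylor series, $p$, $q$ and their derivatives have suprema on $\mathbb D_{1-1/n}$ of $L^2$ norm at most $(ne^{T_0})^C$. They exceed $t^{-1/4}$ with probability at most $(ne^{T_0})^Ct^{1/2}$. A net of mesh $t^{5/4}$ completes the proof. ∎

### Proof of Theorem 2.1

We write both laws as Coulomb gases and transport one to the other. Changes of variables of this kind are standard for such gases; see [9]. Here "tiny" means $O(e^{-T^{18}})$, and $\delta$ is so small that every $T^C$ below is at most $n^{1/20}$.

**Step 1: quadrature.** Put $m=\lceil T^{20}\rceil$, $N=2n+2m$, $\phi^*(x)=\overline{\phi(1/\bar x)}$, and
$$\chi(x)=x\,e^{(\phi-\phi^*)/N},\qquad\Theta=\chi^N .$$
On the annulus $||x|-1|\le1/(2T)$, the map $\chi-\mathrm{id}$ and its derivatives of bounded order are $O(T^C/N)$. Let $x_1,\dots,x_N$ be the preimages of the $N$th roots of unity. They lie on the circle. Put $v_j=|\chi'(x_j)|$ and $\Pi=\prod(x-x_j)$.

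With independent standard complex Gaussians $\zeta_j$, define
$$\tilde\epsilon(\varphi)=\sum_j(Nv_j)^{-1/2}\zeta_j\,\omega(x_j)\varphi(x_j).$$
By Poisson summation, the covariance of $\tilde\epsilon(x^a)$ and $\tilde\epsilon(x^b)$ is
$$\sum_{l\in\mathbb Z}\int|\omega|^2x^{a-b}\Theta^l\,\frac{|dx|}{2\pi}.$$
For $-m\le a,b\le2n$, a shift of contour bounds the terms $l\ne0$ by $e^{-T^{19}/3}$ in total. So these moments can be coupled to equal $\epsilon(\omega x^a)$ outside a tiny probability.

The pair $(\tilde p,q)$ of $\tilde\epsilon$ then has $q=q^\omega$, and $\tilde p$ and $p^\omega$ share their first $m$ Taylor coefficients. Outside probability $e^{-2T^3}$, their difference is tiny on $\mathbb D_{1-1/T}$ and Lemma 1.2 holds with $t=e^{-T^4}$ at the radii $0$, $1-\tau$ and $1-1/T$.

On this event $p^\omega$ has at most $T^5$ zeros in $\Omega$, and none within $e^{-3T^4}$ of $\partial\Omega$. Outside the discs of radius $e^{-T^5}$ about them, $|p^\omega|\ge e^{-T^{11}}$ in $\Omega$. By Rouché's theorem and the maximum principle, the two signatures are within $e^{-T}$. It suffices to compare the discrete models.

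The function $g=(\Theta-1)/(\omega\Pi)$ is zero-free on the annulus. Up to tiny relative errors, it equals $-1/(\omega\Pi)$ on the inner boundary and $x^Ne^{-\phi^*}/\Pi$ on the outer one. These functions extend without zeros inwards and outwards respectively, and the second is $1$ at infinity. The Laurent series of $\log g$ shows that $g-1$ is tiny near the circle. Consequently, up to tiny relative errors,
$$\Pi=-1/\omega\ \text{ on }\Omega,\qquad|\omega(x_j)\Pi'(x_j)|=Nv_j.\tag{A.1}$$

**Step 2: the density.** Write $\tilde p=u/\Pi$, where $\deg u=N-n-1$. By (A.1), the values $(u/q)(x_j)$ are independent Gaussians of variance $(N/n)v_j$, up to tiny errors.

Let $z_1,\dots,z_{N-1}$ be the zeros of $uq$, and let $\lambda$ be the ratio of the leading coefficients. The Jacobian of $(\log\lambda,z_i)\mapsto(\log(u/q)(x_j))$ is a Cauchy determinant. With $y_j=|\zeta_j|^2$, the density with respect to $|\lambda|^{-2}d^2\lambda\prod d^2z_i$ is therefore
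$$\mathrm{const}\cdot\frac{|V(z)V(x)|^2}{\prod_{i,j}|z_i-x_j|^2}\prod_jy_je^{-y_j},\tag{A.2}$$
where the constant does not depend on $\phi$.

Let $\nu_+$ and $\nu_-$ be the counting measures of the zeros of $u$ and of $q$, each minus $\frac12\sum\delta_{x_j}$. Outside probability $O(e^{-2T^3})$, for functions $\varphi$ on the sphere,
$$|\nu_\pm(\varphi)|\le T^C\|\varphi\|_{C^2},\qquad\max y_j\le T^4,\qquad\max_J\Big|\sum_{j\le J}(y_j-1)\Big|\le T^4\sqrt N.\tag{A.3}$$
The last two bounds are standard tail estimates.

For the first, $u$ and $q$ are bounded by $e^{T^5}$ on the circle, and their extreme coefficients exceed $e^{-T^5}$ in modulus. Indeed, the leading coefficient of $u$ is $-n^{-1/2}\tilde\epsilon(qx^n)$, which is conditionally Gaussian, and the other three are covered by Lemma 1.2. Thus $\log|u|-\deg u\,\log^+|z|$ is at most $T^5$ and has circular means at least $-T^5$. Its $L^1$ norm on the sphere is $O(T^5)$, and the same holds for $q$. Take Laplacians and compare the nodes with the uniform measure.

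**Step 3: transport.** By a smooth cutoff, choose a diffeomorphism $\psi$ equal to $\chi$ for $||x|-1|\le1/(4T)$ and to the identity for $||x|-1|\ge1/(2T)$. Apply it to all zeros and nodes, keeping $\lambda$ fixed. The nodes become those of the white model. Put
$$L(z,w)=\log\Big|\frac{\psi(z)-\psi(w)}{z-w}\Big|=O(T^C/N).$$
This function is smooth except on the diagonal in the cutoff zone. By (A.3), only $O(T^C)$ zeros satisfy $||z|-1|\ge1/(8T)$. We may therefore cut $L$ off near that part of the diagonal at a total cost $O(T^C/N)$. Its derivatives of bounded order are then $O(T^C/N)$.

With $\nu=\nu_++\nu_-$, the logarithm of the fraction in (A.2), together with the Jacobian of $\psi$, changes by
$$\iint L\,d\nu\,d\nu+\int L(z,z)\,d\nu+O(T^C/N)=O(T^C/N).$$
Up to tiny errors, $y_j$ is multiplied by $e^{\vartheta(x_j)}$, where
$$\vartheta(x)=L(x,x)+2\int L(x,\cdot)\,d(\nu_+-\nu_-),\qquad\|\vartheta\|_{C^1}=O(T^C/N).$$
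So the logarithm of the last product changes by $\sum\vartheta(x_j)(1-y_j)+O(T^C/N)$. Summation by parts bounds this by $O(T^C/\sqrt N)$.

The zeros in $\Omega$ do not move. By (A.3) and (A.1), on $\Omega$ both $u$ and $q$ are multiplied by
$$\big((z^N-1)/\Pi\big)^{1/2}\big(1+O(T^C/N)\big)=\pm\,\omega^{1/2}\big(1+O(T^C/N)\big).$$
Since $\tilde p\approx-\omega u$, the new pair is $(\omega^{-1/2}\tilde p,\omega^{1/2}q)$ to this accuracy. This proves the inequality. For the reverse one, start from (A.3) in the white model and use $\psi^{-1}$. ∎

### Proof of Theorem 3.1

By Lemma 1.2 and Jensen's formula, the event
$$\mathcal G=\{M\le\tau^{-2},\ \sup\nolimits_\Omega|\log|F||\le T\}$$
has probability $1-O(1/n)$.

Let $\mathbf t,\mathbf t'$ be types with the same total $M\le\tau^{-2}$ that differ in at most one sign, and put $\mathbf t!=M_+!M_-!$. Take the space of Lemma 1.1 with $\omega=1$, order $n$ and type $\mathbf t$. It is also the space for type $\mathbf t'$ and order
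$$n'=n+M_-(\mathbf t)-M_-(\mathbf t'),$$
apart from a factor $1+O(1/n)$ in $p$.

Consider its elements with exactly $2M$ simple zeros in $\Omega$, labelled as a tuple $\alpha$ of type $\mathbf t$ and a tuple $\beta$ of type $\mathbf t'$. Write $P=\mathrm{const}\cdot\Pi_\alpha\Pi_\beta F$ and $R=B_\alpha B_\beta G$. Lemma 1.3 gives
$$\mu_F(\alpha)\,d^{2M}\alpha=\mu_F(\beta)\,d^{2M}\beta\tag{A.4}$$
as measures on the manifold of labelled elements.

For fixed $\alpha$, Lemma 1.1 shows that $(\beta,F,G)$ has the law of $X^\omega$ with $\omega=\omega_{\alpha^-}/\omega_{\alpha^+}$. The symmetric statement holds for fixed $\beta$.

Let $A\subset\mathcal G$ consist of signatures of type $\mathbf t'$. Apply Theorem 2.1 to the function $\mu_F(\alpha)1_A$, integrate in $\alpha$, use (A.4), and apply Theorem 2.1 again for each $\beta$. An $\varepsilon$-change in $F$ changes $\mu_F$ by a factor $e^{O(M\varepsilon)}$. Also $\mu_F\le e^{5MT}\mu_1$ on $A^\varepsilon$, so the exceptional terms remain negligible. We obtain
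$$\frac{\mathbf t'!}{\mathbf t!}\,\mathbb P_n(X\in A)\le(1+n^{-1/4})\,\mathbb P_{n'}\big(X\text{ has type }\mathbf t,\ (\hat\beta,F,G)\in A^{3\varepsilon}\big)+e^{-T^2},\tag{A.5}$$
where $\hat\beta$ has type $\mathbf t'$ and density $\mu_F$.

Summing (A.5) over $\mathbf t=\mathbf t'$ and applying Strassen's theorem gives the coupling. Taking $\mathbf t'=(j,l)$ and $\mathbf t=(j-1,l+1)$ and summing gives
$$\mathbb E\Big[\frac{M_+}{M_-+1};\mathcal G\Big]\le1+O(n^{-1/4}).$$
The same holds with the signs exchanged. To conclude, put $x=(M_+-M_-)^2/(M+2)^2$ and $y=1/(M+2)$. Then
$$\frac{M_+}{M_-+1}+\frac{M_-}{M_++1}-2=4\,\frac{x-y}{1-x}\ge4(x-2y).\qquad∎$$

### Proof of Lemma 3.2

Put $\Lambda(\omega)=\mathbb E\log|D_n(\omega)|$ and $u=\Lambda(\omega_z)-\Lambda(1)=\mathbb E\log|q(z)/q(0)|$. The number $u$ depends only on $|z|$. By (1.1) and Theorem 2.1,
$$\Lambda(\omega\omega_z)-\Lambda(\omega)=u-\tfrac12\log|\omega(z)|+O(n^{-1/10}).$$
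Insert the $j=\lfloor\tau^{-2}\rfloor$ points $ze^{2\pi il/j}$ one at a time:
$$\Lambda(1-\bar z^jx^j)-\Lambda(1)=ju-\frac j4\log\frac{1-|z|^{2j}}{1-|z|^2}+O(jn^{-1/10}).$$

The function $\Lambda$ increases with $|\omega|$, because adding an independent Gaussian vector increases the mean of a plurisubharmonic function. Also $\Lambda(t\omega)=\Lambda(\omega)+n\log t$. Hence the left side is $O(n|z|^j)$, and
$$u=-\tfrac14\log(1-|z|^2)+O(n^{-1/10}).$$
Taking $\omega=1/\omega_z$ gives the same value for $\Lambda(1/\omega_z)-\Lambda(1)$. At order $n+1$ this difference is $\mathbb E\log|p(z)/p(0)|$. ∎

### Proof of Lemma 3.3

Given $F$ and $M$, the points $\hat\beta$ are determinantal. Their kernel $K$ is the reproducing kernel of the subspace $\mathcal H=F\mathcal P_{M-1}$ of the Bergman space of $\Omega$. If $K_\Omega$ is the Bergman kernel, then $(K_\Omega-K)(z,z)$ is nonnegative and subharmonic.

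Jensen's formula at radius $s=1-\tau^{1/2}$ and Lemma 3.2 give
$$\int\log^+\frac s{|z|}\;\mathbb E(K_\Omega-K)(z,z)\,d^2z\le\frac12\log\frac{1-s^2}{1-s^2/(1-\tau)^2}+O(n^{-1/10})=O(\tau^{1/2}).$$
By the submean inequality, $\mathbb E[1-K(z,z)/K_\Omega(z,z)]\le Cn^{-c}$ on $\Omega'$. There we also have $K_\Omega(z,z)\,d^2z=(1+O(n^{-c}))\,d\rho$.

The conditional variance of $\sum\varphi(\hat\beta_i)$ is at most $\int\varphi^2K(z,z)\,d^2z$. This bounds the first term of (3.1). It also gives $\mathbb E(M+2)^{-1}\le Cn^{-c}$. Given the type and the unsigned points, $\mathbb E\varsigma_i\varsigma_j\le(M_+-M_-)^2/M^2$ for $i\ne j$. Theorem 3.1 now bounds the second term.

For (3.2), let $e_1,\dots,e_M$ be an orthonormal basis of $\mathcal H$, and put
$$\theta_z(x)=\frac{K(x,z)}{K(z,z)(x-z)}.$$
The function $\theta_z(x)-\hat P(x)/(\hat P(z)(x-z))$ belongs to $\mathcal H$, and $\hat P$ vanishes at $\hat\beta$. Column operations therefore give
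$$\det(\theta_{z_1},\dots,\theta_{z_k},e)(w_1,\dots,w_k,\hat\beta)=\det\Big[\frac1{w_i-z_j}\Big]\prod_i\frac{\hat P(w_i)}{\hat P(z_i)}\;\det e(\hat\beta).\tag{A.6}$$

Take $k=1$ and $t\ge1$. Outside probability $C/t+Cn^{-c}$, we have $K(z,z)\ge K_\Omega(z,z)/2$ and there is no zero within $t^{-1/2}(1-|z|)/2$ of $z$. At the zeros we may then replace $\theta_z$ by its restriction $\theta'$ to the complement of that disc, and $\|\theta'\|^2\le Ct$.

Subtract from the first column the projection of $\theta'$ on $\mathcal H$, and expand along the row $w$. By orthogonality, the conditional second moment of $\hat P(w)/\hat P(z)$ on this event is at most
$$2|w-z|^2\big(|\theta_z(w)|^2+\|\theta'\|^2K(w,w)\big)\le Ct\,\frac{|1-\bar zw|^2}{(1-|w|)^2}.$$
So the quantity inside $\log^+$ in (3.2) exceeds $t$ with probability at most $C/t+Cn^{-c}$. Lemma 1.2 controls the remaining tail. ∎

### Proof of Lemma 4.1

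The pair $(\tilde p,\tilde q)(z^m)$ satisfies the defining equations of order $mn$ for the functional $\tilde\epsilon\circ\mathcal L$. Regard both pairs as functions of $z=e^{iu/m}$, or of $u$, normalized as in Lemma 1.2. We use the hyperbolic metric of the upper half-plane. Points with $\Im u\ge\eta^3/4$ correspond to points well inside $\Omega'$ for both orders.

By orthogonality,
$$W:=p\tilde q-\tilde pq=(mn)^{-1/2}(\epsilon-\tilde\epsilon\circ\mathcal L)\Big(\frac{q\tilde q}{x-z}\Big).$$
The arc $I$ does not contribute. Hence $W$ is holomorphic for $|u|<\eta$. With $\Lambda=\log^2n$, it is bounded by $e^\Lambda$ on $|u|\le\eta/2$ outside probability $1/n$.

Put $\mathsf v=\log(|W|^2/|P\tilde P|)$. Since $R/\tilde R+\tilde R/R-2=W^2/(P\tilde P)$,
$$\big|\log|R/\tilde R|\big|\le2\log(1+e^{\mathsf v/2}).$$
Choose $u_0$ uniformly in $[-\eta/10,\eta/10]$ and put $w=u_0+i\eta^2$. Choose $u$ uniformly in $u_0+[0,\eta^2]+i\eta^3$. Events of probability $n^{-c}$ are negligible by Lemma 1.2.

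**Step 1: $W$ is nearly constant.** If $|W|\le e^{-\Lambda}$ on $|u|\le\eta/8$, then $\mathsf v(u)\le-\Lambda$ outside a negligible event, and we are done in that case. Otherwise Jensen's formula gives $O(\Lambda)$ zeros $u_j$ in $|u|\le\eta/4$. On $|u|\le\eta/8$ we then have $|W'/W|\le C\Lambda/\eta+\sum|u-u_j|^{-1}$. Outside probability $O(\Lambda\eta^{1/2})$, no $u_j$ is within $\eta^{3/2}$ of $u_0$. Then $|W|$ is constant up to a factor $2$ within distance $\eta^{7/4}$ of $u_0$. We work on this event.

**Step 2: $\mathsf v(w)^+$ is bounded in $L^2$.** We may assume $\mathsf v(w)\le C\Lambda$. For large $t\le C\Lambda$, let $\mathcal B$ be the hyperbolic disc about $w$ of area $t^3$. Cover it by $O(t^3)$ unit discs. By subharmonicity and (3.2) with $j=6$, both $\log|P/P(w)|$ and $\log|\tilde P/\tilde P(w)|$ are at most $t/4$ on $\mathcal B$ outside probability $Ct^{-3}$.

If in addition $\mathsf v(w)>t$, then $y=p\tilde q/W$ satisfies $|y(y-1)|<1/4$ on $\mathcal B$. This set of values has two components, so $y$ omits $0$ or $1$. Hence $p$ or $q$ has no zero in $\mathcal B$. By (3.1) this has probability at most $Ct^{-3}+Cn^{-c}$. Integration in $t$ proves the claim. By (3.2), $\mathsf v(u)^+$ is bounded in $L^2$ as well.

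**Step 3: $P$ grows.** Apply (3.1) to the Green function of $\Omega'$. This gives a harmonic function $\mathcal U$ with
$$\log|P(z)|=\mathcal U(z)-\tfrac12\log(1-|z|^2)+O_{L^2}(1).$$
By (3.2), the increments of $\mathcal U$ over bounded hyperbolic distances are bounded in $L^2$. Thus $\mathbb E|\nabla\mathcal U|^2\le C(\Im u)^{-2}$.

The law of $u$, given $u_0$, is bounded by a constant times the harmonic measure of $w$ in $\{\Im u>\eta^3\}$. Green's formula in this half-plane gives
$$\mathbb E|\mathcal U(u)-\mathcal U(w)|^2\le C\int_{\eta^3}^\infty\min(y,\eta^2)\,y^{-2}dy\le C\log n .$$
So $\log|P(u)/P(w)|=\frac12\log(1/\eta)+O_{L^2}(\sqrt{\log n})$, and likewise for $\tilde P$.

It follows that $\mathsf v(u)\le-\frac12\log(1/\eta)$ outside probability $C/\log n$. Step 2 and the Cauchy–Schwarz inequality give the lemma on average over $u$, hence for some $u$. ∎

### Proof of Theorem 4.2

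Lemmas 3.2 and 4.1 give $|\ell_{mn}-\ell_n|\le C(\log n)^{-1/2}$ for $m\le n^{\delta/10}$. Iterate with the largest admissible powers of two. The errors form a geometric series, so $|\ell_{2^jn}-\ell_n|\le C(\log n)^{-1/2}$ for all $j$. For fixed $n,n'$, also $\ell_{2^jnn'}-\ell_{2^jn}\to0$ as $j\to\infty$. Hence $(\ell_n)$ is a Cauchy sequence.

Now take $m=1$ and resample the noise outside $I$. By Lemma 4.1 and rotation, at each point of the circle of radius $s_1=e^{-\eta^3}$ the variable $\log|R|$ is within $o(1)$, in $L^1$, of its conditional expectation given the noise on a nearby arc of length $2\eta$. These conditional expectations have variance $O(\log^2n)$ and are independent for disjoint arcs.

Therefore the Poisson integral of $\log|R|$ over that circle tends to $\frac12\log\kappa$ in $L^1$, locally uniformly. This Poisson integral is $\log|R|-S_{s_1}$. By (3.1), $S_{s_1}(z)$ is bounded in $L^2$ and
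$$\limsup_n\mathbb E|S_{s_1}(z)-S_s(z)|^2\le C\int(g_1-g_s)^2(z,\cdot)\,d\rho .$$
The right side tends to zero as $s\to1$, since $\int g_1^2(z,\cdot)\,d\rho=\pi^2/12$. ∎

### Proof of Lemma 5.2

Let $\mathcal H$ and $K$ be the subspace and kernel given by (a) in $\mathbb D_s$, extended by zero. By (b), the mean of the nonnegative subharmonic function $(K_{\mathbb D_s}-K)(z,z)$ tends to zero locally uniformly as $s\to1$. Hence, in probability, $K(\cdot,z)$ tends in $L^2(\mathbb D)$ to the Bergman kernel, locally uniformly in $z$. In particular, the projection on $\mathcal H$ tends strongly to the Bergman projection.

Let $0\le\chi\le1$ vanish near the $\xi_j$ and equal $1$ near the unit circle. Put $Z_\chi=Z\prod_{P(z)=0}\chi(z)$. By (A.6) and Andréief's identity, $\mathbb E[Z_\chi\mid M,F]$ is the coefficient of $t_1\cdots t_k$ in the Gram determinant of $\theta_{\xi_1},\dots,\theta_{\xi_k},e_1,\dots,e_M$ for the measure
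$$\mu=\chi\,d^2z+\sum t_i\delta_{\beta_i}.$$

Extend this Gram matrix by the identity to $\mathbb C^k\oplus L^2(\mathbb D)$. Its large block is
$$I+\int K(\cdot,z)\otimes K(\cdot,z)\,(d\mu-d^2z),$$
which converges in trace norm because the measure has compact support. The remaining finitely many rows and columns converge in norm. So the conditional expectation converges in probability to a constant $c_\chi$ that does not depend on the pair.

By Jensen's inequality, $\mathbb E\min(Z_\chi,t)\le c_\chi$ for every $t$. Thus $Z_\chi$ is integrable, its conditional expectations are uniformly integrable, and $\mathbb EZ_\chi=c_\chi$.

These generating functionals determine the $Z$-weighted law of the unsigned zeros. For $k=0$ they are the Fredholm determinants of the Bergman kernel. Since $Z$ depends only on $P$, property (c) determines the signs. Property (d) determines $|R|$ from the signed zeros and makes the remaining phase uniform. ∎

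### Proof of Theorem 5.3

We follow Pickrell's construction from Wiener measure at high temperature [13, 14]. His existence theorem concerns formal power series, so we prove the convergence in the disc that we need.

Let $\mathsf b$ be the Brownian loop in $SU(2)$ of duration $t$, parametrized by the unit circle, with Haar distributed base point. We use two published facts.

1. Almost surely $\mathsf b=YY_-$. Here $Y$ and $Y_-$ are $SL_2$-valued, continuous up to the circle, and holomorphic inside and outside it respectively, including at $\infty$ [14, Lemma 3.15]. We normalize $Y(0)=I$.
2. For a smooth loop $g$ in $SU(2)$, the law of $g\mathsf b$ has a density with respect to that of $\mathsf b$, given by the Girsanov exponential of the drift $g'g^{-1}$ [11].

This density tends to $1$ in every $L^j$ as $t\to\infty$, uniformly for $g$ of bounded energy. Indeed, it is a product of two factors, one for each half of the circle. For unconditioned Brownian motion each factor is lognormal with mean one and logarithmic variance $O(1/t)$. On each half, the loop has density at most $2$ with respect to the unconditioned motion when $t$ is large.

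**Step 1: an algebraic identity.** Put $\Gamma_0=\operatorname{diag}(1,x)$ and $f=\Gamma_0^{-1}Y(1,0)^T$. Let $\Gamma$ be inner, with $2m+1$ zeros $\alpha$ of its determinant. Then
$$g=(\det\Gamma/x)^{1/2}\,\Gamma_0\Gamma^{-1}$$
is an analytic loop in $SU(2)$. Let $Y^g$ and $f^g$ be associated with $g\mathsf b$. The matrix $Z_g=(Y^g)^{-1}gY$ extends holomorphically across the circle and to $\infty$.

For $\mathsf u\in\mathcal P_m^2$ we have
$$\Gamma^{-1}Y\mathsf u=\omega_\alpha^{1/2}\,\Gamma_0^{-1}Y^g\mathsf u',\qquad\mathsf u'=\mathrm{const}\cdot x^{-m}\prod(1-\alpha_i/x)^{-1/2}Z_g\mathsf u .$$
If the left side is holomorphic in $\mathbb D$, then $\mathsf u'$ is holomorphic on the sphere. It is then constant, and necessarily a multiple of $(1,0)^T$. A nonzero such $\mathsf u$ exists by counting dimensions. Thus $\mathcal E_{2m+1}=Y\mathcal P_m^2$ contains exactly one element of the required kind,
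$$f_\Gamma=\omega_\alpha^{1/2}\,\Gamma f^g .$$
For even rank, let $\mathcal E_{2m}$ consist of the holomorphic elements of $\Gamma_0^{-1}\mathcal E_{2m+1}$, and apply the identity to $\Gamma_0\Gamma$. Since $\det Y=1$, all these are Wronskian spaces.

**Step 2: tightness.** Put $J=Y'Y^{-1}$. For a unit vector $e$, take $\Gamma=u_1\operatorname{diag}(1,b_z)u_2$, where $u_1,u_2\in SU(2)$ and $u_1(1,0)^T=e$. By Step 1, $(1-|z|^2)|\det(e,J(z)e)|$ is the modulus of the ratio of the components of $u_2f^g(z)$.

Use Hölder's inequality with exponents $3$ and $3/2$ to replace $f^g$ by $f$, and average over $u_2$. A uniform point of the sphere has a finite moment of order $3/2$. So $\mathbb E|\det(e,J(z)e)|$ is bounded locally uniformly in $z$, uniformly for large $t$.

These quadratic forms determine the traceless matrix $J$. Hence $\mathbb E\sup\|J\|$ and $\mathbb E\sup\log\|Y\|$ are bounded on compact sets. Let $Y$ now denote a subsequential limit in law as $t\to\infty$. For each $g$, the couples $(Y,Y^g)$ have a joint limit point, and both of its marginals have the law of $Y$. The extension of $Z_g$ persists by the maximum principle. Step 1 therefore holds in the limit, with $f^g\overset d=f$.

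**Step 3: $f$ is a Bergman pair.** By the case $k=0$, $R$ is rotation invariant in law. Thus $0$ and $\infty$ are almost surely not critical values. As $f$ never vanishes, $P$ has simple zeros. The bound on $\log\|Y\|$ and the uniform law of $R(z)$ make $\log|p(z)/p(0)|$ and $\log|q(z)/q(0)|$ integrable.

We have $p(z)/p(0)=Y_{11}(z)$. For $\Gamma=\operatorname{diag}(b_z,1)$ we have $f_\Gamma=Y\,Y(z)^{-1}(0,1)^T$. Its second component equals $Y_{11}(z)$ at $0$ and $1$ at $z$. Consequently
$$p(z)/p(0)\overset d=(1-|z|^2)^{-1/2}\,q(0)/q(z).$$
Taking mean logarithms of the moduli, and then the Laplacian, gives (b).

For diagonal $\Gamma$, Step 2 is an exact version of the invariance used with (A.4). That argument now has no errors, and applies in every $\mathbb D_s$ to all types $\mathbf t,\mathbf t'$ with the same total. Given $(F,G,M)$, the zeros therefore have density $\mu_F$ and independent uniform signs. This proves (a) and (c).

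It also shows that the two terms in
$$\log|R(z)|=\log|G(z)|+\sum_{|\beta_i|<s}\varsigma_i\log|b_{\beta_i}(z)|$$
are orthogonal. The left side has second moment $\pi^2/12$, because $R(z)$ is uniform on the sphere. The second moment of the sum tends to $\int g_1^2(z,\cdot)\,d\rho=\pi^2/12$. Hence $\log|G(z)|\to0$ in $L^2$, which proves (d). ∎

### Proof of Theorem 6.1

**Step 1: compactness.** Let $Q_a(z)=\det(z\mathbf U_0-\mathbf U_1)/q(0)$ for the amplitudes $c=\sqrt{\kappa n}\,a$. By Heine's formula for Hankel determinants,
$$Q_a(z)=\sum_{I\subset\{1,\dots,k\}}a^I\,V(\xi_I)^2\,\Pi_{\xi_I}(z)\,\frac{(\kappa n)^{|I|/2}D_{n-|I|}\big((z-x)\Pi_{\xi_I}^2\big)}{q(0)}.$$
By (1.1),
$$D_m((x-\xi)^2\omega)/D_{m+1}(\omega)=\pm\big(\sqrt m\,R^{(x-\xi)\omega}(\xi)\big)^{-1},$$
with $R$ of order $m$. So each fraction in the sum is, up to a convergent factor, $q(z)/q(0)$ times $|I|$ reciprocals of such values of $R$. By Theorems 2.1 and 4.2 and by (3.2), the logarithms of the moduli of these fractions are uniformly integrable, locally uniformly in $z$. We pass to a subsequence along which all coefficients converge jointly in law.

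The polynomial $\lambda\mapsto Q_{\lambda a}(0)$ has degree at most $k$ and constant term $1$. Its law is the same at all points of $|\lambda|=1$, by the symmetry $\epsilon\mapsto\lambda\epsilon$. Hence $\mathbb P(|Q_a(0)|\le t)\le Ct^{1/k}$.

By the theorems of Hurwitz and Jensen, the zero processes converge along the subsequence, also when $a$ is replaced by a convergent sequence. Their limit law is continuous in $a$, and the numbers of zeros in compact sets are uniformly integrable. It remains to identify the limit.

**Step 2: identification.** Take the space of Lemma 1.1 with $\omega=\Pi_\xi$, order $n-k$ and type $(0,k)$. Multiply its components by $(1-k/n)^{1/2}(\kappa\omega_\xi)^{-1/2}$ and $\omega_\xi^{1/2}$. The result is a Wronskian space of rank $k$.

The polynomial $Q_a$ is characterized by
$$\epsilon(Q_au)+\sum c_jQ_a(\xi_j)u(\xi_j)=0,\qquad u\in\mathcal P_{n-1}.$$
Test with the multiples of $\Pi_\xi$ and with $u=\Pi_\xi/(x-\xi_j)$. This shows that $Q_a$ is the second component of the almost surely unique element $f_\gamma$ satisfying $p(\xi_j)=\gamma_jq(\xi_j)$.

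Let $f_\beta$ be the element whose second component vanishes at $\beta_1,\dots,\beta_k$. Along a further subsequence, Lemma 1.1, Theorem 2.1 and Lemma 5.1 give, for every $\beta$,
$$f_\beta\longrightarrow\omega_\beta^{1/2}(p,B_\beta q)\quad\text{in law},$$
where $(p,q)$ is a Bergman pair. In the space $\mathcal E_k$ of Theorem 5.3, $f_\beta$ has exactly this form, and $f_\gamma\overset d=\omega_\xi^{1/2}\Gamma f$.

Let $\varphi\ge0$ be continuous with compact support in $(\mathbb C^*)^k$. Let $\Phi\ge0$ be a bounded continuous function of the zeros of the second component. Parametrize an element by its $k$ poles of smallest modulus. In both spaces, Lemma 1.3 and the change of variables formula give
$$\int\varphi(\gamma)\,\mathbb E\Phi(f_\gamma)\frac{d^{2k}\gamma}{|\gamma_1\cdots\gamma_k|^2}\ \ge\int_{|\beta_1|<\dots<|\beta_k|<1}\mathbb E\big[1_\beta\,\varphi(R_\beta(\xi))\,\Phi(f_\beta)\,Z\big]\,d^{2k}\beta .$$
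Here $1_\beta$ indicates that the second component has no further zero in $|z|\le|\beta_k|$. The factor $Z$ is that of Lemma 5.2, formed with $P_\beta/\Pi_\beta$.

For $\mathcal E_k$ this is an equality, for three reasons.

- The second components of $\mathcal E_k$ have no common zero, so multiple zeros form a null set by Sard's theorem.
- Ties between moduli form a null set by (b).
- Almost surely $f_\gamma$ has infinitely many poles. Indeed, $\log|\Gamma_{21}R+\Gamma_{22}|$ is bounded in $L^1$ near the circle, while the circular means of $\log|q/q(0)|$ have bounded variance and expectation tending to infinity.

By Fatou's lemma and Lemma 5.2, the limit of the left side for the Gaussian data is at least its value for $\mathcal E_k$. Applying this to $\sup\Phi-\Phi$ as well gives equality. By continuity in $\gamma$, the limit of the zeros of $Q_a$ has the law of the zeros of $\Gamma_{21}p+\Gamma_{22}q$ for every $a$. These are the poles in the statement, and their law does not depend on the subsequence.

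**Step 3: the mean density.** The zeros of $q$ have mean measure $\rho/2$. Since $R(z)$ is uniform on the sphere,
$$\mathbb E\log|\Gamma_{21}R+\Gamma_{22}|^2=\log(|\Gamma_{21}|^2+|\Gamma_{22}|^2).$$
The signal therefore adds $\frac1{4\pi}\Delta$ of this function.

The space (6.1) has reproducing kernel $\Gamma(z)\Gamma(w)^*/(1-z\bar w)$. Hence
$$\frac{|\Gamma_{21}(z)|^2+|\Gamma_{22}(z)|^2}{1-|z|^2}=\sup\frac{|q(z)|^2}{\|p\|^2+\|q\|^2},$$
the supremum being taken over that space. For given $q$, the least possible $\|p\|$ is the norm of the antiholomorphic part of $p/B_\xi$. This part is $-\sum_ja_jq(\xi_j)/(x-\xi_j)$, whose norm is $\|Hq\|$. Therefore
$$|\Gamma_{21}(z)|^2+|\Gamma_{22}(z)|^2=(1-|z|^2)\,\mathcal C(z),\tag{A.7}$$
and (0.1) follows. ∎
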